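# Unconditional lower bounds for Kronecker and tensor-train matrix-vector queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of size $n^d\times n^d$ can often be probed only with structured vectors, such as Kronecker products or tensor trains. Exponential query lower bounds are known for Kronecker products, under a conditioning assumption that limits cancellation between queries. We remove this assumption and treat tensor trains of every width $R$. Estimating the trace or top eigenvalue of a positive semidefinite matrix takes $\exp(\Omega(d))$ adaptive Kronecker queries. When $n$ is at least a fixed power of $d$, the trace can be estimated with polynomially many queries if and only if $R=\Omega(d/\log d)$. The proof views a tensor train, contracted with a random product vector, as a deep linear network with Gaussian weights. The prior of such a network concentrates near zero at a rate set by its depth-to-width ratio, and we show that this survives arbitrary linear combinations of exponentially many networks.

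## 1 Introduction

In many-body physics and high-dimensional numerical analysis, vectors have $n^d$ entries and must be stored in compressed form. A standard format is the tensor train, or matrix product state [1], whose width-one case is the Kronecker product $x_1\otimes\cdots\otimes x_d$. This restriction can be costly. A constant number of unstructured matrix-vector products suffices to estimate the trace of a positive semidefinite matrix within a constant factor, but the usual estimator needs exponentially many Kronecker products [2].

Meyer, Swartworth and Woodruff [3] asked whether a better algorithm could avoid this cost. They proved exponential lower bounds for the trace and the top eigenvalue, provided that the matrix of query vectors is well conditioned. The unconditional problem was left open. The difficulty is that differences of nearly parallel queries simulate vectors far from every Kronecker product.

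Our approach has a parallel in the theory of Bayesian neural networks. Zavatone-Veth and Pehlevan [4] computed the prior of a finite linear network by integrating out one conditionally Gaussian layer at a time while tracking only a norm. We apply this recursion to a single query, and for sums of queries use a recursion on nuclear norms of matrices that tolerates cancellation. This gives two results.

- Any sum of $t$ Gaussian linear networks of depth $d$ and width $R$, driven by the same layerwise randomness, has mean absolute output at most $\sqrt t\,e^{-cd/R}$ times its root mean square output (§3).
- Lower bounds follow for estimating norms, top eigenvalues and traces (§4). They hold for all adaptive algorithms, with unlimited precision and computation. For norms and traces, their exponent matches the known upper bound up to a constant factor when $n\ge R^{\Omega(1)}$, and up to a factor $O(\log 2R)$ for every $n\ge2$.

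The case $R=1$ settles the problem left open in [3]. For larger widths, we know of no earlier lower bound for general algorithms that captures the dependence on $d/R$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the sum of singular values. The orthogonal projection onto a subspace $V$ is $P_V$.

A *tensor train* with widths $R_1,\dots,R_{d-1}$ is a tensor of the form
$$x(j_1,\dots,j_d)=C_d^{j_d}\cdots C_1^{j_1},\qquad 1\le j_k\le n_k,$$
where $C_k^j$ is an $R_k\times R_{k-1}$ matrix and $R_0=R_d=1$. It has *width* $R$ if every $R_k\le R$, and it is *real* if all the $C_k^j$ are real.

In the query problems, all $n_k$ equal $n\ge2$, and $D=n^d$. An algorithm adaptively chooses at most $t$ real tensor trains $x$ of width $R$. For an unknown vector $a\in\mathbb R^D$, each query returns $a\cdot x$. For an unknown real positive semidefinite $D\times D$ matrix $A$, it returns the whole vector $Ax$. A randomized algorithm *$K$-approximates* a quantity $q$, where $K\ge1$, if on every input its output lies in $[q,Kq]$ with probability at least $2/3$. A complex query can be simulated by two real queries of width $2R$, so our bounds cover those as well.

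Let $g_k\in\mathbb C^{n_k}$ be independent vectors with i.i.d. standard circular complex Gaussian entries. For any complex tensor $T$, put
$$T(g)=\sum_{j_1,\dots,j_d}T(j_1,\dots,j_d)\,g_{1,j_1}\cdots g_{d,j_d},$$
so that $\mathbb E|T(g)|^2=\|T\|^2$. Let $T_k$ be the tensor left after contracting only the first $k$ indices. Thus $T_0=T$ and $T_d=T(g)$.

If $T$ is a tensor train, then
$$T(g)=W_d\cdots W_1,\qquad W_k=\sum_j g_{k,j}C_k^j .$$
This is the output of a deep linear network with independent Gaussian layers, whose weights may be correlated within each layer.

## 3 Priors of sums of deep linear networks

We begin with one network, where the argument of [4] gives an exact answer. The two steps needed for sums are proved in Appendices A and B.

### 3.1 A single tensor train

Let $T$ be a tensor train. Given $g_1,\dots,g_{k-1}$, the tensor $T_k$ is a centered Gaussian vector in a space of dimension at most $R_k$, with mean squared norm $\|T_{k-1}\|^2$. Conditionally, therefore,
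$$\|T_k\|^2\overset{\rm law}=\|T_{k-1}\|^2\sum_{i=1}^{R_k}w_i|\xi_i|^2,$$
where $w$ is a probability vector and the $\xi_i$ are independent standard complex Gaussians. For $0<p\le2$, the moment of order $p/2$ of this sum is concave and symmetric in $w$. It is largest for uniform $w$, when the sum is a gamma variable. Iterating gives
$$\mathbb E|T(g)|^p\le\|T\|^p\prod_{k=1}^d\frac{\Gamma(R_k+p/2)}{\Gamma(R_k)R_k^{p/2}}.\tag{1}$$
Equality holds when the $W_k$ have i.i.d. entries. In that case (1) is the moment formula of [4] for a real network of widths $2R_k$. At $p=1$, the $k$-th factor is $1-1/(8R_k)+O(R_k^{-2})$.

Now let $T=x_1+\dots+x_t$ be a sum of tensor trains of width $R$. Applying (1) to each term gives a bound proportional to $\sum_i\|x_i\|$, which can be arbitrarily larger than $\|T\|$. Treating $T$ as one train of width $tR$ gives only $e^{-\Theta(d/(tR))}$, which is useless once $t$ exceeds $d/R$. We need to track more than the Euclidean norm.

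### 3.2 A single matrix-valued layer

Let $M=\sum_j\xi_jM_j$, where the $M_j$ are fixed complex matrices and the $\xi_j$ are independent standard complex Gaussians. Define
$$\alpha=\operatorname{tr}\big[(\mathbb EMM^*)^{1/2}\big],\qquad \beta=\operatorname{tr}\big[(\mathbb EM^*M)^{1/2}\big].$$
Jensen's inequality gives $\mathbb E\|M\|_*\le\alpha$. In Appendix A we prove a strict improvement, independent of all dimensions: *for every $0<\theta\le1$,*
$$\mathbb E\|M\|_*\le\Big(1-\frac{\theta^2}{166}\Big)\alpha+\frac{12\theta^3}{166}\,\beta.\tag{2}$$
By transposition, (2) also holds with $\alpha$ and $\beta$ exchanged.

For a row of $R$ i.i.d. entries, $\beta=\sqrt R\,\alpha$. Optimizing $\theta$ then recovers the loss of order $1/R$ per layer in (1).

The Gaussians must be complex. With real $\xi_j$ and many anticommuting Hermitian unitaries $M_j$, one has $M^2=\|\xi\|^2I$, so $\alpha=\beta$ while $\mathbb E\|M\|_*/\alpha\to1$.

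### 3.3 General sums of tensor trains

From now on, fix $c=6\times10^{-6}$. Our main estimate is the following. *If $T$ is a sum of $t$ complex tensor trains, each with widths at most $R_1,\dots,R_{d-1}$, then*
$$\mathbb E|T(g)|\le\sqrt t\,\exp\Big(-c\sum_{k=1}^d\frac1{R_k}\Big)\|T\|.\tag{3}$$
Nothing is assumed about the norms of the summands or the angles between them. By the equality case of (1), the exponent is optimal up to the value of $c$.

To prove (3), we use (2) to integrate out one layer at a time. Each step assigns an index of $T$ to the rows or the columns of a matrix. At the end, the structure of $T$ enters only through the ranks of these matrices. Rank is subadditive regardless of cancellation, so no conditioning assumption is needed.

## 4 Consequences for query complexity

Define
$$\ell=\lceil\log_n(R/c)\rceil,\qquad m=\lfloor d/\ell\rfloor,\qquad L=\exp\Big(\frac{cm}{2R}\Big).$$
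We assume $m\ge1$, since otherwise the lower bounds below say only that one query is needed.

### 4.1 A hidden vector

In Appendix B we deduce from (3) that *there is a random vector $v\in\mathbb R^D$ with $\|v\|^2=D$ such that, for every fixed subspace $V$ spanned by at most $t$ real tensor trains of width $R$,*
$$\mathbb E\|P_Vv\|\le 2t/L.\tag{4}$$
For comparison, a uniformly random vector of the same length has a projection of order $\sqrt{\dim V}$.

### 4.2 Lower bounds

*There is an absolute constant $c'>0$ such that, for all $n,d,R,K$, every adaptive algorithm with queries of width $R$ needs*
$$t\ge c'L/K\qquad\text{to $K$-approximate }\|a\|,\tag{5}$$
$$t\ge c'L/K\qquad\text{to $K$-approximate }\lambda_{\max}(A),\tag{6}$$
$$t\ge \frac{c'}{dR^2}\,(L/K)^{1/4}\qquad\text{to $K$-approximate }\operatorname{tr}A.\tag{7}$$

The proofs are in Appendix C. For (5) and (6), we hide $v$ in Gaussian noise. For (7), isotropic noise large enough to mask the responses would swamp the trace. We instead reveal a long list of candidates for $v$, and hide which one carries most of the trace.

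For Kronecker queries, $R=1$ and $\ell\le18$ for every $n\ge2$. All three tasks then require $\exp(\Omega(d))$ queries, even for some $K=\exp(\Omega(d))$. The non-adaptive case of (5) also applies to every sketch with tensor-train rows, however the sketch is decoded.

### 4.3 Sharpness

We recall the known upper bound [5], which follows from the same recursion. Let $\omega$ be a real tensor train with $R_1=\dots=R_{d-1}=R$ and independent entries $\mathcal N(0,1/R_k)$ in $C_k^j$.

Contract $a$ with one layer of $\omega$ at a time. Each step reshapes the current array and multiplies it by an i.i.d. Gaussian matrix with $R_k$ rows. This multiplies its squared norm by a convex combination of $\chi^2_{R_k}/R_k$ variables, which has mean $1$ and second moment at most $1+2/R_k$. Hence
$$\mathbb E(\omega\cdot a)^2=\|a\|^2,\qquad \mathbb E(\omega\cdot a)^4\le3e^{2d/R}\|a\|^4 .$$
Writing $A=\sum_i a_ia_i^\top$ and using Minkowski's inequality gives $\mathbb E(\omega^\top A\omega)^2\le3e^{2d/R}(\operatorname{tr}A)^2$. By Chebyshev's inequality, averaging over
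$$t=\lceil 9\varepsilon^{-2}e^{2d/R}\rceil\tag{8}$$
queries estimates $\|a\|^2$ or $\operatorname{tr}A$ to relative error $\varepsilon$ with probability at least $2/3$.

Fix $K>1$ and $\gamma>0$. If $n\ge R^\gamma$, then $\ell=O_\gamma(1)$, so the exponents in (5), (7) and (8) all have order $d/R$. In particular, if $n\ge d^\gamma$, then $\operatorname{poly}(d)$ queries suffice for the norm or the trace exactly when $R=\Omega(d/\log d)$. For arbitrary $n\ge2$, this width is sufficient and $R=\Omega(d/\log^2d)$ is necessary.

## 5 Related work

The closest work is [3], which hides a random Kronecker product in noise and exploits its small overlap with each query. Our proofs of (5) and (6) follow that plan, with (4) replacing the conditioning assumption. Query lower bounds from spiked Gaussian matrices go back to Simchowitz, El Alaoui and Recht [6]. Lower bounds for particular Kronecker estimators and sketches appear in [2, 7].

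The upper bound (8) is not new. Its fourth-moment estimate is due to Rakhshan and Rabusseau [5]. Recent work develops sketches and trace estimators from random tensor trains whose width is proportional to $d$ [8, 9]. Our bounds show that, for norm and trace estimation with polynomially many queries, this width is necessary up to logarithmic factors.

The layerwise computation behind (1) is that of [4], and related formulas were found by Noci et al. [10]. Inequality (2) sharpens the elementary direction of the noncommutative Khintchine inequality [11]. Iterating such inequalities over matrix reshapings is a standard device [12].

The polarization step in Appendix A is an average-case version of an idea in the weak decoupling duality of Hayden and Winter [13]. The sum over cuts in Appendix B resembles the domain-wall expansions for integer moments of random tensor networks [14]. The Gaussian columns in Appendix C.3 are handled by the small-ball method of Koltchinskii and Mendelson [15].

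## 6 Conclusions

The ratio of depth to width, which measures how far a linear network prior is from Gaussian, also controls the cost of estimating norms and traces with tensor trains. Adaptivity and cancellation between queries cannot remove that cost.

Our constant $c$ is very small, so the bounds are asymptotic. We do not know whether the factor $\ell$ can be removed when $n$ is fixed and $R$ grows, and we do not claim that the eigenvalue bound (6) is tight.

# Supplemental Information

## A Derivation of the one-layer inequality

Let $\Phi=(\mathbb EMM^*)^{1/2}$ and $\Psi=(\mathbb EM^*M)^{1/2}$. Denote the eigenvalues of $\Psi$ by $\psi_i$, and set
$$\Delta=\operatorname{tr}\Phi-\mathbb E\|M\|_*,\qquad f(s)=\sum_i\min\{\psi_i^2,s^2\}.$$
We first treat matrices for which $\Phi$ has a nearly flat spectrum, and then sum over scales.

### A.1 Rows of comparable scale

Suppose that $M$ has $r$ rows and $I\preceq\Phi\preceq2I$. We will show that
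$$r\le2f(\theta)+83\Delta/\theta^2.\tag{A.1}$$

After appending zero columns if necessary, choose a measurable polar decomposition $M=XU$ with $X=(MM^*)^{1/2}$ and $UU^*=I$. Put $Y=X-\Phi$ and $y^2=\mathbb E\|Y\|^2$. Since $\mathbb EX^2=\Phi^2$ and $\operatorname{tr}X=\|M\|_*$,
$$\mathbb E\operatorname{tr}(Y\Phi^{-1}Y)=\operatorname{tr}\Phi-2\,\mathbb E\operatorname{tr}X+\operatorname{tr}\Phi=2\Delta .$$
As $\Phi^{-1}\succeq I/2$, this gives
$$y^2\le4\Delta.\tag{A.2}$$

Let $M'=X'U'$ be an independent copy, with $Y'=X'-\Phi$. Put $N=UU'^*$ and $\nu^2=\mathbb E\|N\|^2$. Then $\|N\|_{\rm op}\le1$ and
$$MM'^*=\Phi N\Phi+YN\Phi+\Phi NY'+YNY' .$$
Take the Frobenius inner product of each term with $N$. The first gives $\|\Phi^{1/2}N\Phi^{1/2}\|^2\ge\|N\|^2$. The other three have moduli at most $2\|N\|\|Y\|$, $2\|N\|\|Y'\|$ and $\|Y\|\|Y'\|$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{Re}\operatorname{tr}(N^*MM'^*)\ge\nu^2-4\nu y-y^2.\tag{A.3}$$

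For a bound in the other direction, let $M_{(k)}=(M+\mathrm i^kM')/\sqrt2$ for $k=0,1,2,3$. By circular symmetry, each has the law of $M$. Define $Y_{(k)}$ from $M_{(k)}$ as above. Polarization gives
$$MM'^*=\frac12\sum_{k=0}^3\mathrm i^k\big(M_{(k)}M_{(k)}^*-\Phi^2\big)=\frac12\sum_{k=0}^3\mathrm i^k\big(\Phi Y_{(k)}+Y_{(k)}\Phi+Y_{(k)}^2\big).$$
The inner product of $N$ with the $k$-th bracket has modulus at most $4\|N\|\|Y_{(k)}\|+\|Y_{(k)}\|^2$. The left side of (A.3) is therefore at most $8\nu y+2y^2$. Combining the two bounds,
$$\nu^2\le12\nu y+3y^2\le\tfrac12\nu^2+75y^2,$$
and so
$$\nu^2\le150y^2\le600\Delta.\tag{A.4}$$

Now let $Q=\mathbb EU^*U$. Independence of $U$ and $U'$ gives $\|Q\|=\nu$. Let $P$ be the spectral projection of $\Psi$ onto eigenvalues greater than $\theta$, and let $\rho$ be its rank. Then
$$f(\theta)=\theta^2\rho+\mathbb E\|M(I-P)\|^2 .$$
We bound the two parts of $r=\|UP\|^2+\|U(I-P)\|^2$ separately. First,
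$$\mathbb E\|UP\|^2=\operatorname{tr}(QP)\le\nu\sqrt\rho\le2\theta^2\rho+\frac{\nu^2}{8\theta^2}.$$
Second, $\Phi\succeq I$ and $\Phi U=M-YU$, so
$$\mathbb E\|U(I-P)\|^2\le\mathbb E\|\Phi U(I-P)\|^2\le2\,\mathbb E\|M(I-P)\|^2+2y^2 .$$
Adding these and using (A.2) and (A.4) gives $r\le2f(\theta)+75\Delta/\theta^2+8\Delta$. Since $\theta\le1$, this proves (A.1).

### A.2 Summation over scales

For general $M$ and $\lambda\in2^{\mathbb Z}$, let $\Pi_\lambda$ be the spectral projection of $\Phi$ onto $[\lambda,2\lambda)$. Regard $\Pi_\lambda M$ as a map into the range of $\Pi_\lambda$, and define $\Phi_\lambda$, $\Psi_\lambda$, $\Delta_\lambda$ and $f_\lambda$ for it.

The component of $M$ in $\ker\Phi$ vanishes almost surely, so $M=\sum_\lambda\Pi_\lambda M$. We have $\sum_\lambda\operatorname{tr}\Phi_\lambda=\alpha$, and the triangle inequality for $\|\cdot\|_*$ gives $\sum_\lambda\Delta_\lambda\le\Delta$. Also $\Psi_\lambda^2=\mathbb EM^*\Pi_\lambda M\preceq\Psi^2$, so $f_\lambda\le f$ by monotonicity of eigenvalues.

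Apply (A.1) to $\Pi_\lambda M/\lambda$ and multiply by $2\lambda$. This yields
$$\operatorname{tr}\Phi_\lambda\le\frac{4f(\lambda\theta)}{\lambda}+\frac{166\Delta_\lambda}{\theta^2}.\tag{A.5}$$
For $\psi>0$, let $z$ be the unique number of the form $\lambda\theta/\psi$ in $(1/2,1]$. Summing two geometric series gives
$$\sum_\lambda\frac{\min\{\psi^2,\lambda^2\theta^2\}}{\lambda}=\theta\psi\,(2z+1/z)\le3\theta\psi .$$
The sum of (A.5) over $\lambda$ therefore gives $\alpha\le12\theta\beta+166\Delta/\theta^2$, which rearranges to (2). ∎

## B Derivation of the bounds for sums of tensor trains

### B.1 Integrating out the layers

For a tensor $S$ and a sequence $s$ of signs, one per index, let $S^s$ be the matrix whose rows are labelled by the indices with sign $+$ and whose columns are labelled by the rest. For $0\le k<d$ and $s=(s_{k+1},\dots,s_d)$, put
$$E_k(s)=\mathbb E\|T_k^s\|_* .$$
The last layer gives
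$$\mathbb E|T(g)|=\tfrac{\sqrt\pi}{2}\,\mathbb E\|T_{d-1}\|\le e^{-c}E_{d-1}(+).$$

For $1\le k<d$, condition on $g_1,\dots,g_{k-1}$. Then $T_k^s=\sum_jg_{k,j}M_j$, where the $M_j$ are the reshaped slices of $T_{k-1}$. Placing the $M_j$ side by side gives $T_{k-1}^{(-,s)}$, which has nuclear norm $\alpha$. Stacking them gives $T_{k-1}^{(+,s)}$, which has nuclear norm $\beta$.

Apply (2) or its transpose, according to the sign $s_{k+1}$, and take expectations:
$$E_k(s)\le p_k\,E_{k-1}(s_{k+1},s)+q_k\,E_{k-1}(-s_{k+1},s).$$
Here $p_k=1-\theta_k^2/166$ and $q_k=12\theta_k^3/166$, with $\theta_k\in(0,1]$ to be chosen.

Call $k$ a *cut* of $s$ if $s_k\ne s_{k+1}$. Iterating the recursion gives
$$\mathbb E|T(g)|\le e^{-c}\sum_{s\in\{\pm\}^d:\,s_d=+}\|T^s\|_*\prod_{k<d\text{ not a cut}}p_k\prod_{k\text{ a cut}}q_k.\tag{B.1}$$

In a single tensor train, fix the internal summation index at every cut. The resulting term factors over the intervals between cuts, and each interval lies entirely in the rows or entirely in the columns. That term has rank at most one. For a sum of $t$ trains, it follows that
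$$\operatorname{rank}T^s\le t\prod_{k\text{ a cut}}R_k,\qquad\text{so}\qquad\|T^s\|_*\le\sqrt t\,\|T\|\prod_{k\text{ a cut}}\sqrt{R_k}.$$
Every subset of $\{1,\dots,d-1\}$ is the set of cuts of exactly one sequence in (B.1). Hence
$$\mathbb E|T(g)|\le e^{-c}\sqrt t\,\|T\|\prod_{k=1}^{d-1}\big(p_k+q_k\sqrt{R_k}\big).$$
With $\theta_k=1/(18\sqrt{R_k})$, the $k$-th factor is $1-1/(161352\,R_k)\le e^{-c/R_k}$. Since $R_d=1$, this proves (3). ∎

### B.2 Construction of the hidden vector

Group the $d$ indices into $m$ consecutive blocks, each of length at least $\ell$. The blocks have dimensions $D_k\ge R/c$, and a tensor train of width $R$ remains one after grouping. With standard complex Gaussians $g_k\in\mathbb C^{D_k}$, set
$$u=\bigotimes_{k=1}^m\frac{\sqrt{D_k}\,g_k}{\|g_k\|},\qquad\text{so that }\|u\|^2=D .$$
Since $\mathbb E\|g_k\|^4=D_k(D_k+1)$, Hölder's inequality gives
$$\mathbb E\|g_k\|/\sqrt{D_k}\ge(1+1/D_k)^{-1/2}\ge e^{-c/(2R)} .$$
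The norm and direction of $g_k$ are independent. Thus (3) implies that every $T\in V$ satisfies
$$\mathbb E|T\cdot u|\le\sqrt t\,e^{-cm/R}e^{cm/(2R)}\|T\|=\sqrt t\,\|T\|/L .$$

Let $v$ be the longer of $\operatorname{Re}u$ and $\operatorname{Im}u$, rescaled to length $\sqrt D$. Then $|T\cdot v|\le\sqrt2\,|T\cdot u|$ for real $T$. Take $T=P_Vz$, where $z$ is an independent standard real Gaussian vector. Since $\mathbb E\|P_Vz\|\le\sqrt t$,
$$\sqrt{2/\pi}\;\mathbb E\|P_Vv\|=\mathbb E|P_Vz\cdot v|\le\sqrt2\,t/L .$$
As $\sqrt\pi<2$, this proves (4). ∎

## C Derivation of the query lower bounds

### C.1 Adaptive measurements of a Gaussian shift

Let $Z$ be a standard Gaussian vector in a finite-dimensional real Euclidean space, and let $h$ be an independent random vector. Consider an algorithm that adaptively observes inner products with its input. Let $\mathcal S$ be the span of its measurement vectors when the input is $Z$. Note that $\mathcal S$ is independent of $h$. We claim that the transcripts on inputs $Z$ and $Z+h$ have total variation distance at most
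$$\tfrac1{20}+\mathbb P\big(\|P_{\mathcal S}h\|>\tfrac1{10}\big).\tag{C.1}$$

Fix $h$ and the algorithm's random seed. By Gram–Schmidt, we may take the measurement vectors $b_i$ to be orthonormal. Given the past, the $i$-th answer has law $\mathcal N(0,1)$ on input $Z$, and law $\mathcal N(b_i\cdot h,1)$ on input $Z+h$.

Halt the algorithm just before any measurement that would make $\sum_i(b_i\cdot h)^2$ exceed $1/100$. By the chain rule, the two halted transcripts have relative entropy at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. On input $Z$, early halting occurs exactly when $\|P_{\mathcal S}h\|>1/10$. Adding the probability of this event, and averaging over $h$ and the seed, proves (C.1).

In each application below, there is a number $q_0$ with the following property. With probability at least $0.99$, both inputs are valid, and the target quantity is at most $q_0$ without the shift and greater than $Kq_0$ with it. On invalid inputs, we stop the algorithm after $t$ queries.

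Comparing a $K$-approximation with $Kq_0$ then distinguishes the inputs with advantage at least $2\cdot0.99\cdot\frac23-1=0.32$. By (C.1), a successful algorithm must satisfy
$$\mathbb P\big(\|P_{\mathcal S}h\|>\tfrac1{10}\big)>\tfrac14,\qquad\text{and hence}\qquad\mathbb E\|P_{\mathcal S}h\|>\tfrac1{40}.\tag{C.2}$$

For matrix problems, we use the space of symmetric $r\times r$ matrices with the Frobenius inner product. There $Z=(G+G^\top)/2$, where $G$ has i.i.d. standard normal entries. Since $\mathbb E\|G\|_{\rm op}\le2\sqrt r$ [17], Markov's inequality shows that, with probability at least $0.99$,
$$0\preceq B\preceq400\sqrt r\,I,\qquad\text{where }B=200\sqrt r\,I+Z.\tag{C.3}$$
Observing products with vectors that span a subspace $V$ amounts to measuring along
$$\mathcal S=\{Y=Y^\top:(I-P_V)Y(I-P_V)=0\}.$$
For a rank-one shift, this gives
$$\|P_{\mathcal S}(ww^\top)\|^2=\|w\|^4-\|(I-P_V)w\|^4\le2\|w\|^2\|P_Vw\|^2.\tag{C.4}$$

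### C.2 Norms and top eigenvalues

For (5), use the inputs $Z\in\mathbb R^D$ and $Z+30Kv$. With probability at least $0.99$, we have $\|Z\|\le10\sqrt D$, and then $\|Z+30Kv\|\ge20K\sqrt D$. By (4) and (C.2), $60Kt/L>1/40$.

For (6), take $r=D$ and use the inputs $B$ and $B+h$, where $h=500K\,vv^\top/\sqrt D$. On the event (C.3), both are positive semidefinite. Their top eigenvalues are at most $400\sqrt D$ and at least $500K\sqrt D$, respectively. By (C.4) and (4), $\mathbb E\|P_{\mathcal S}h\|\le1500Kt/L$. Now (C.2) gives (6). ∎

### C.3 Traces

Here $C$ denotes an absolute constant that may change from line to line.

We may assume $n\le\lceil R/c\rceil$. Indeed, for larger $n$ we can use inputs supported on the first $\lceil R/c\rceil$ values of each index. Restricting a query to these values preserves its width, and $\ell=1$ in both cases. We may also assume $1\le t\le D$, since one query is necessary and $L\le D$.

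Let $\mathcal V$ be the family of subspaces with a basis of exactly $t$ real tensor trains of width $R$. Standard basis vectors have width one, so the span of any $t$ queries lies in a member of $\mathcal V$.

We use two published facts.

- A family of sets defined by one polynomial inequality of degree at most $\delta$, jointly in the point and in $k$ real parameters, has VC dimension at most $2k\log_2(8e\delta)$ [16].
- For a family of VC dimension at most $\mathsf d$, the expected largest difference between true probabilities and empirical frequencies in $J$ i.i.d. samples is at most $C\sqrt{\mathsf d/J}$ [17, §8.3].

Put $\eta=200t/L$, and consider the two families
$$\{w:\|P_Vw\|>\eta\}\quad(V\in\mathcal V),\qquad\qquad\{w:4(w\cdot x)^2\ge\|x\|^2\}\quad(x\in V\in\mathcal V).$$
If $x_1,\dots,x_t$ is a basis of $V$, the first condition is
$$\det\operatorname{Gram}(x_1,\dots,x_t,w)<(\|w\|^2-\eta^2)\det\operatorname{Gram}(x_1,\dots,x_t).$$
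Each family is thus defined by an inequality of degree at most $2td+2$, whose parameters are the at most $tdnR^2$ entries of the matrices $C_k^j$. Both have VC dimension at most $Ct^2d^2nR^2$.

Draw independent copies $v_1,\dots,v_J$ of $v$, and independent standard Gaussian vectors $z_1,\dots,z_J\in\mathbb R^D$. Take $J=Ct^2d^2nR^2$, with $C\ge8$ a sufficiently large integer. By Markov's inequality, each of the following fails with probability at most $1/4$:

1. The frequencies of the $v_j$ in the first family are uniformly within $0.01$ of the true probabilities.
2. The same holds for the $z_j$ in the second family.
3. $\sum_j\|z_j\|^2\le4JD$.

Fix a realization satisfying all three. Let $r=2J$, and let $F$ be the $D\times r$ matrix with columns $v_1,\dots,v_J,z_1,\dots,z_J$. Then $\|F\|^2\le5JD$.

By (4), sets in the first family have probability at most $0.01$. Sets in the second have Gaussian probability greater than $0.6$. Hence, simultaneously for every $V\in\mathcal V$ and $x\in V$,
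$$\#\{j:\|P_Vv_j\|>\eta\}\le0.02J,\qquad\|F^\top x\|^2\ge\frac J8\|x\|^2\ge\|x\|^2.\tag{C.5}$$

Let $B$ be the $r\times r$ matrix in (C.3). Choose $j$ uniformly from $\{1,\dots,J\}$, and put $h=\kappa\,e_je_j^\top$ with $\kappa=2000Kr^{3/2}$. The two inputs are
$$A_0=FBF^\top,\qquad A_1=F(B+h)F^\top=A_0+\kappa\,v_jv_j^\top .$$
On the event (C.3), both are positive semidefinite, and
$$\operatorname{tr}A_0\le400\sqrt r\,\|F\|^2\le1000r^{3/2}D,\qquad\operatorname{tr}A_1\ge2000Kr^{3/2}D .$$

A query $x$ to either input can be answered using one query $F^\top x$ to the corresponding $r\times r$ matrix, so (C.2) applies. Let $V\in\mathcal V$ contain the queries made on input $A_0$, chosen independently of $j$. By the second part of (C.5),
$$\|P_{F^\top V}\,e_j\|=\sup_{0\ne x\in V}\frac{|v_j\cdot x|}{\|F^\top x\|}\le\|P_Vv_j\| .$$
By (C.4) and the first part of (C.5), we have $\|P_{\mathcal S}h\|\le\sqrt2\,\kappa\eta$ with probability at least $0.98$. Thus (C.2) forces $\sqrt2\,\kappa\eta>1/10$. Substituting the values of $\kappa$, $\eta$ and $J$, and using $n\le CR$, gives
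$$L\le CKJ^{3/2}t\le CK\,t^4d^3R^{9/2}.$$
Taking fourth roots proves (7). ∎
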